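# Every Fixed-Order Derivative of a Bounded-Width Bayesian Network in Constant Time after Linear Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche's differential approach answers probabilistic queries in constant time by tabulating derivatives of the network polynomial. The first derivatives take linear time to tabulate, and the second derivatives take quadratic time. We ask whether constant-time retrieval really requires the quadratic step. For networks of bounded width and bounded variable cardinalities, it does not: after linearly many arithmetic operations, any derivative of any fixed order can be retrieved exactly in constant time. No positivity or invertibility is assumed. The main tool is a way to send a message up an arbitrarily long jointree path at the asymptotic cost of one matrix-vector product. A variant retrieves joint posteriors to inverse-polynomial additive error using numbers of logarithmic length. We also show that, among exact arithmetic schemes with near-linear storage, the number of stored values that we read is worst-case optimal up to an absolute constant, for every fixed order of at least three.

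## 1 Introduction

Take a chain $X_0\to X_1\to\cdots\to X_n$ of binary variables with transition matrices $T_1,\dots,T_n$. We wish to prepare for queries $Pr(x_i,x_j)$, where $i<j$ are not known in advance. Each answer is a second derivative of the network polynomial. It is also $Pr(x_i)$ times an entry of $T_{i+1}\cdots T_j$. One could tabulate all the answers in quadratic time. A cheaper plan is to store only the prefix products and use

$$T_{i+1}\cdots T_j=(T_1\cdots T_i)^{-1}(T_1\cdots T_j).$$

This takes linear time to prepare and constant time per query. However, a single matrix such as

$$T_1=\begin{pmatrix}.3&.7\\.3&.7\end{pmatrix}$$

makes every prefix singular. Singular matrices arise routinely in inference, for example when a variable is observed or a message passes through a small separator. Even when the inverses exist, they can be exponentially large and hence useless under limited precision.

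Darwiche [8] showed that, for a network with $n$ variables and an elimination order of width $w$, all first derivatives can be tabulated in $O(n\exp(w))$ time and all second derivatives in $O(n^2\exp(w))$ time. Of the nine constant-time queries that he lists, four use the second table. We show that the cost of the cheaper plan can be achieved for all of them, on every network of bounded width and cardinalities.

Our results refer to a binary jointree with $N$ clusters, whose separators have at most $d$ instantiations and whose clusters have at most $D$. For bounded width and cardinalities, $N=O(n)$ and $d,D$ are constants. Fix the evidence and the parameters.

1. After $O(N(d^3+D))$ exact arithmetic operations, any derivative of order $k$ can be retrieved with $O(k(d^2+D))$ operations, plus the sorting of $O(k)$ indices. The same holds for the probability of evidence after arbitrary changes to $k$ tables.

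2. If the evidence has positive probability, joint posteriors over $k$ families can be retrieved to additive error $\epsilon$ with $O(k(d^3+D+\log k))$ operations on numbers of $O(d\log(ND/\epsilon))$ bits. The number of preprocessing operations is again linear in $N$.

3. No compilation that uses only additions and multiplications, with nonnegative constants, combines linear storage with constant-time second derivatives.

4. For every fixed $d\ge2$ and $k\ge3$, there are networks with $D=2d^2$ on which any exact arithmetic scheme that stores $n^{1+o(1)}$ numbers must read $\Omega(kd^2)$ of them for some derivative of order $k$. For $k=2$ we prove a lower bound of $d$.

The best combination of earlier techniques that we know gives the first result with an extra inverse-Ackermann factor $\alpha(N)$ in the query time. That factor is unavoidable for those techniques.

Section 2 reduces differentiation to a problem about paths, and Section 3 solves that problem exactly. Section 4 treats limited precision, Section 5 gives the lower bounds, and Section 6 concludes. All theorems are proved in the Appendix.

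## 2 Derivatives as Local Changes

We begin by expressing a derivative of order $k$ through $O(k)$ clusters and the paths that join them.

We use the notation of [8]. A variable $X$ with parents $\mathbf U$ has a table with entries $\theta_{x\mathbf u}\lambda_x$, where $\theta_{x\mathbf u}$ is a parameter and $\lambda_x$ is an evidence indicator. The network polynomial $\mathcal F$ is obtained by multiplying these tables and summing out all variables. Its value under evidence $\mathbf e$ and quantification $\Theta$ is $Pr(\mathbf e\mid\Theta)$.

**Definition 1** *A binary jointree is a rooted jointree in which each node $v$ has at most two children and is assigned at most two families. We write $\mathbf C_v$ for its cluster, $\mathbf S_v$ for the separator to its parent (empty at the root), and $\phi_v$ for the product of its tables.*

If variables have at most $c$ values, an elimination order of width $w$ yields such a tree, by duplicating clusters, with $N=O(n)$ and $d\le D\le c^{w+1}$. We take the tree as given. The *message* of node $v$ is

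$$\mu_v=\sum_{\mathbf C_v\setminus\mathbf S_v}\phi_v\prod_{v'\text{ a child of }v}\mu_{v'}, \tag{1}$$

and the message of the root is $\mathcal F$. See [14] for the relation between jointrees and derivatives.

Now fix $\mathbf e$ and $\Theta$. If we hold the other factors of (1) at their current values, the message of the parent of $v$ is a linear function of $\mu_v$. Let $M_v$ be its matrix, padded with zeros to size $d\times d$.

**Definition 2** *Let $a=v_0,v_1,\dots,v_j=u$ be a descending path. We write $(a,u]$ for $\{v_1,\dots,v_j\}$. The path matrix is $M_{au}=M_{v_1}\cdots M_{v_j}$, with $M_{aa}=I$.*

Each parameter or indicator occurs in only one table. A derivative of order $k$ is therefore the value of $\mathcal F$ after at most $k$ tables have been replaced by their own derivatives.

Suppose, then, that $k$ tables are replaced. Collect their nodes and the root, and close this set under lowest common ancestors. The resulting set $W$ has $O(k)$ nodes. Consider a child $a$ of a node in $W$. If the subtree of $a$ contains no node of $W$, its message is unchanged. Otherwise the subtree contains a unique highest node $u$ of $W$, and the new messages satisfy

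$$\mu'_a=M_{au}\,\mu'_u. \tag{2}$$

The new value of $\mathcal F$ is thus obtained from $O(k)$ uses of (1) and (2). Only (2) has a cost that can grow with the size of the network.

Shortcutting paths is a familiar idea. It gives logarithmic-time updates and queries [1, 9], and related precomputations are used to speed up joint queries [4, 11]. Kjærulff and van der Gaag [12] obtain all sensitivities for one fixed output, or for one fixed parameter, from a few propagations. The best general bound comes from Chazelle [6] and Alon and Schieber [2]: after linear preprocessing, any path product in a semigroup can be assembled from $O(\alpha(N))$ stored products. This evaluates (2) in $O(d^2\alpha(N))$ time. The factor $\alpha(N)$ is optimal for general semigroups [2, 16], so removing it requires some linear algebra.

## 3 Passing a Message along a Path

This section shows how to evaluate (2) in $O(d^2)$ time. As in [8], arithmetic and pointer operations have unit cost. Unlike [8], we use subtraction, division and tests for zero.

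Each node $v$ will hold an invertible matrix $L_v$ with rows $\ell_{v,1},\dots,\ell_{v,d}$. A row is handed down the tree for as long as it remains independent of older rows. When it becomes dependent, we record the dependence and replace the row. We write $\mathsf{born}_v(i)$ for the depth at which row $i$ was last replaced. We write $j\prec_v i$ when $(\mathsf{born}_v(j),j)$ is lexicographically smaller than $(\mathsf{born}_v(i),i)$.

**Preprocessing** Nodes are visited from the root downwards.

1. *Initiation:* At the root, $L=I$ and every birth depth is $0$.

2. *Expiry:* At a node $v$ with parent $p$, examine the vectors $\ell_{p,i}M_v$ in the order $\prec_p$. If $\ell_{p,i}M_v$ is in the span of the earlier vectors, say that $i$ *expires* at $v$, and store coefficients such that
$$\ell_{p,i}M_v=\sum_{j\prec_p i}\gamma_{v,i,j}\,\ell_{p,j}M_v. \tag{3}$$

3. *Inheritance:* For each $i$ that does not expire, set $\ell_{v,i}=\ell_{p,i}M_v$ and keep its birth depth.

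4. *Renewal:* The inherited rows are independent. Complete them to a basis, and give the new rows the depth of $v$ as their birth depth. Store $L_v$, $L_v^{-1}$ and the order $\prec_v$.

**Retrieval** To compute $M_{au}\mu$, take the indices $i$ in the order $\prec_a$.

1. If $i$ expires nowhere on $(a,u]$, set $y_i=\ell_{u,i}\,\mu$.

2. Otherwise, let $v$ be the highest node of $(a,u]$ at which $i$ expires, and set $y_i=\sum_j\gamma_{v,i,j}\,y_j$.

When all indices are done, return $L_a^{-1}y$.

For example, take a path $a,v,u$ in which $a$ is the root and

$$M_v=\begin{pmatrix}.1&.2\\.3&.6\end{pmatrix},\qquad M_u=\begin{pmatrix}.1&.9\\.8&.2\end{pmatrix}.$$

Index 2 expires at $v$ with $\gamma_{v,2,1}=3$. Index 1 never expires, so $\ell_{v,1}=(.1,.2)$ and $\ell_{u,1}=(.17,.13)$. For $\mu=(1,0)^\top$ we obtain $y_1=.17$ and $y_2=3y_1=.51$, which is indeed $M_vM_u\mu$.

An index may expire many times along a path, yet retrieval looks only at its first expiry. This suffices because (3) mentions only older rows, all of which were already present at $a$.

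**Theorem 1 (Path Messages)** *Let the edges of a rooted tree with $N$ nodes carry arbitrary $d\times d$ matrices over a field. After preprocessing in $O(Nd^3)$ time and $O(Nd^2)$ space, $M_{au}\mu$ can be computed in $O(d^2)$ time for any node $u$, ancestor $a$ and vector $\mu$.*

The space is proportional to that of the input, and the time is proportional to that of applying one dense matrix. Combining the theorem with Section 2 gives our main result.

**Theorem 2 (Derivatives of All Orders)** *Let a binary jointree, evidence $\mathbf e$ and quantification $\Theta$ be given. After preprocessing in $O(N(d^3+D))$ time and $O(N(d^2+D))$ space, each of the following can be computed in $O(k(d^2+D+\log k))$ time, for every $k\ge1$:*

1. *any partial derivative of $\mathcal F$ of order $k$, evaluated at $(\mathbf e,\Theta)$;*
2. *the value of $\mathcal F$ after any $k$ tables are replaced by tables supplied with the query.*

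Replacements last for one query only. Since setting or retracting evidence on a variable changes only its table, we obtain the following.

**Corollary 1 (Constant-Time Queries)** *For bounded $D$ and $k$, one linear-time preprocessing step allows each of the following to be computed in constant time, whenever it is defined:*

1. *the joint posterior of any $k$ variables or families;*
2. *the probability of evidence, or such a posterior, after $k$ findings are added, changed or retracted;*
3. *the same quantities after arbitrary changes to the parameters of $k$ families;*
4. *the sensitivity $\partial Pr(y\mid\mathbf e)/\partial\theta_{x\mathbf u}$ and the parameter tweak of [8, Theorems 4 and 5], with both the hypothesis and the parameter chosen at query time.*

We end with the origins of the construction. When the tree is a single path, Theorem 1 follows from the interval decomposition of a sequence of linear maps, as used in persistent homology [17]. Our preference for older rows is a form of the elder rule from that field, and bases with time stamps are also folklore for range queries on vectors. Branching trees have no such decomposition in general, as three distinct lines in a plane already show. The procedure above needs none, since a row may expire with different coefficients on different branches.

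## 4 Retrieval under Limited Precision

The matrices $L_v$ can be badly conditioned, so we now give a second scheme that uses short numbers.

Assume that $Pr(\mathbf e)>0$. We first rewrite the posterior distribution as the product of the conditionals $Pr(\mathbf C_v\setminus\mathbf S_v\mid\mathbf S_v,\mathbf e)$ and use these in place of the $\phi_v$. Every path matrix is then stochastic, apart from padding. Its spectral norm is therefore at most $K=\max\{2,\sqrt d\}$.

We then build nested partitions of the tree into connected pieces, according to numerical rank. Let $\rho_r(v)$ be the top node of the level-$r$ piece containing $v$. Let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values, with $\sigma_{d+1}=0$. A hat denotes a computed approximation, and $\tau$ is a small threshold.

**Preprocessing** Level 0 has one piece. For $r=0,\dots,d$, let $\delta=\tau^{r+1}$ and split each level-$r$ piece as follows.

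1. Its top node $\rho$ starts a piece of level $r+1$.

2. Visit its other nodes $v$ downwards, and let $c$ be the top of the level-$(r+1)$ piece containing the parent of $v$. If $\sigma_{r+1}(\hat M_{cv})>\delta$, add $v$ to that piece.

3. Otherwise $v$ starts a new piece and is called a *cut* of level $r$. With $\hat C=\hat M_{\rho v}$, store a rounded copy $G_v$ of
$$\hat M_{cv}\,(\hat C^\top\hat C+\delta^2I)^{-1}\hat C^\top.$$

We also store $\hat M_{\rho_r(v)v}$ for all $v$ and $r$. The matrix $G_v$ performs regularized least squares. For a message that has passed through $v$, it recovers the value at $c$ from the value at $\rho$.

**Retrieval** To approximate $M_{au}\mu$, perform rounds $r=0,\dots,d$. At the start of round $r$, the nodes $a$ and $u$ lie in the same level-$r$ piece, with top $\rho$. If $(a,u]$ has no cut of level $r$, do nothing. Otherwise let $c$ be the highest such cut.

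1. If $c$ is the only one, set $\mu\leftarrow M_c\hat M_{cu}\,\mu$.
2. If not, let $v$ be the second highest, and set $\mu\leftarrow M_cG_v\hat M_{\rho u}\,\mu$.

In either case, round $\mu$ and move $u$ to the parent of $c$. After the last round, return $\mu$.

**Theorem 3 (Limited Precision)** *Let $Pr(\mathbf e)>0$ and $0<\epsilon<1/2$. There is a precision $P=O(d\log(ND/\epsilon))$ for which the following holds. Suppose that the parameters are floating-point numbers with $O(P)$-bit exponents. After $N\,\mathrm{poly}(D)$ operations on $O(P)$-bit numbers, the posterior probability of any conjunction of $k$ events, each concerning one family, can be computed to additive error $\epsilon$ with $O(k(d^3+D+\log k))$ such operations.*

For bounded $D$ and $k$, and inverse-polynomial $\epsilon$, this is linear preprocessing and constant query time on a machine with $O(\log N)$-bit words. Parameters may be zero, and $Pr(\mathbf e)$ may be exponentially small. The guarantee is additive and concerns posteriors. It does not bound the relative error of a very small derivative.

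The nested partition is inspired by Simon's factorization forests [15] and their top-down form for trees, due to Colcombet [7]. Those results concern finite semigroups. Here the semigroup is infinite, and numerical rank bounds the number of levels.

## 5 The Limits of Retrieval

Two features distinguish our scheme from that of [8]: it leaves the setting of sums and products, and its query time depends on the width. We now show that both are necessary.

**Theorem 4 (Sums and Products)** *Consider a chain of $n$ binary variables. Suppose that we store $O(n)$ polynomials with nonnegative coefficients in its parameters and indicators. Suppose also that every second derivative of $\mathcal F$ can be formed, as a polynomial, from at most $t$ of them by additions, multiplications and nonnegative constants. Then $t=\Omega(\alpha(n))$.*

This is a short consequence of Yao's bound for range queries [16]. It applies to any sum-product compilation of the derivatives, including those obtained by repeatedly differentiating a factored polynomial.

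The second bound allows all arithmetic operations and unlimited preprocessing.

**Definition 3** *An $(S,t)$-scheme for a network structure is a pair of programs that use real arithmetic, real constants and comparisons, and that halt within some finite bound. The first reads the quantification and stores $S$ real numbers. The second receives a query, may consult the outcomes of all comparisons made by the first, reads at most $t$ of the stored numbers adaptively, and returns the exact answer.*

Any parameters that the second program needs must be among the stored numbers. Pointers are free, since they are determined by the comparisons.

**Theorem 5 (Number of Reads)** *Let $d,k\ge2$, and let*

$$t^*=\begin{cases}d,&k=2;\\ \lfloor k/3\rfloor(d^2-1)+1,&k\ge3.\end{cases}$$

*For every $m\ge(16t^*)^{t^*}$ there is a network structure with $O(km)$ variables and the following properties. It has a binary jointree that is a path, with separator size at most $d$ and $D\le2d^2$. Moreover, let $1\le t<t^*$, and consider an $(S,t)$-scheme that returns all derivatives of order $k$, under empty evidence, for all positive quantifications. Then*

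$$S\ge\frac{m^{1+1/(t+1)}}{32t}.$$

On these networks Theorem 2 reads $O(kd^2)$ numbers. For $k\ge3$ we have $t^*=\Omega(kd^2)$, so reading fewer by more than an absolute constant factor requires polynomially more storage.

For $k=2$ and $d=2^w$, the $d$-valued variable in the proof can be replaced by $w$ fair bits, which gives a binary network of width $w$. Hence near-linear storage forces $2^w$ reads for a pairwise marginal. The quadratic table of [8] answers in time independent of $w$, and no scheme of near-linear size can do so.

## 6 Conclusion

We have shown that, for bounded width and cardinalities, derivatives of every fixed order are as accessible as first derivatives: linear preprocessing makes each of them available in constant time. The result holds exactly for arbitrary parameters, and a variant for joint posteriors works with numbers of logarithmic length.

Two questions remain. For second derivatives with linear storage and $D=O(d^2)$, our bounds on the number of reads are $d$ and $O(d^2)$. We also do not know whether Theorem 3 can be strengthened to relative error.

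## Appendix: Proofs

We use two standard facts. After linear preprocessing of a rooted tree, one can find in constant time the lowest common ancestor of two nodes [10], and the ancestor of a node at a given depth [5].

**Lemma 1** *Given a set of marked nodes, after $O(N)$ preprocessing one can find in constant time the two highest marked nodes on any $(a,u]$, or determine that there are fewer.*

**Proof.** Mark the root as well, and store for each $v$ its lowest marked ancestor $v^*$, possibly $v$ itself. The marked nodes form a tree under the ancestor relation. The marked nodes on $(a,u]$ are the ancestors of $u^*$ in this tree, including $u^*$, that are deeper than $a^*$. Two level-ancestor queries suffice. ∎

### Proof of Theorem 1

Gaussian elimination performs the preprocessing in $O(d^3)$ time and $O(d^2)$ space per node. For each index $i$, apply Lemma 1 to the nodes at which $i$ expires. This adds $O(Nd)$ time and space. Retrieval then spends $O(d)$ time on each index and $O(d^2)$ on the final product.

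Let $y=L_aM_{au}\mu$. We show that retrieval computes this vector. The inheritance rule gives

$$\ell_{b,j}=\ell_{a,j}M_{ab}\quad\text{whenever $j$ does not expire on }(a,b]. \tag{4}$$

Taking $b=u$ justifies the first retrieval rule.

For the second rule, let $v$ be the highest node of $(a,u]$ at which $i$ expires, and let $p$ be its parent. Then $\mathsf{born}_p(i)=\mathsf{born}_a(i)\le\mathrm{depth}(a)$. Every $j\prec_p i$ therefore has $\mathsf{born}_p(j)\le\mathrm{depth}(a)$, so $j$ does not expire on $(a,p]$.

It follows that $j\prec_a i$, so $y_j$ is available when it is needed. It also follows that (4) holds with $b=p$ for every index in (3). Multiplying (3) on the right by $M_{vu}\mu$, and using $M_{ap}M_vM_{vu}=M_{au}$, gives $y_i=\sum_j\gamma_{v,i,j}y_j$. ∎

### Proof of Theorem 2

Compute all messages and all matrices $M_v$ in $O(N(D+d^2))$ time, and apply Theorem 1.

Given $k$ replaced tables, sort their nodes and the root in preorder, and add the lowest common ancestors of consecutive nodes. This produces $W$. Sort again. The nearest proper ancestor in $W$ of each non-root member is now its lowest common ancestor with its predecessor. These steps take $O(k+k\log k)$ time.

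Process $W$ from the bottom up. Each of the $O(k)$ uses of (1) takes $O(D)$ time, and each use of (2) takes $O(d^2)$. This proves the second claim. The first follows because the differentiated tables can be written down in $O(kD)$ time. ∎

### Proof of Theorem 3

*Normalization.* Let $\psi_v=\phi_v\prod_{v'}\mu_{v'}/\mu_v$, where $v'$ ranges over the children of $v$. Where $\mu_v=0$, let $\psi_v$ be uniform. Each $\psi_v$ is a conditional distribution of $\mathbf C_v\setminus\mathbf S_v$ given $\mathbf S_v$, so their product is a distribution. On instantiations of positive posterior probability, the product telescopes to $Pr(\cdot\mid\mathbf e)$. The two distributions are therefore equal.

Computing $\psi_v$ involves no subtraction. With $P$-bit mantissas, zeros are exact and the other entries have relative error $O(ND2^{-P})$. Round each conditional to nonnegative multiples of $2^{-P}$ that sum to 1. The joint distribution changes by $O(N^2D2^{-P})$ in total variation. From now on we treat the rounded conditionals as exact. All unmodified messages then equal 1, and all $M_v$ are known exactly.

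Let $\epsilon'=\epsilon/(4N)$, and let $\tau$ be the largest power of two not exceeding $\epsilon'/(27(d+1)K^6)$. Choose $P$ so that the change in total variation is at most $\epsilon/4$ and

$$\xi:=NKd\,2^{-P}\le\tau^{d+2}.$$

A value $P=O(d\log(ND/\epsilon))$ suffices. All norms below are Euclidean or spectral unless stated otherwise.

*Preprocessing.* Each $\hat M_{cv}$ is obtained from the corresponding matrix at the parent of $v$ by multiplying by $M_v$ and rounding to multiples of $2^{-P}$. Each rounding error has norm at most $d2^{-P}$ and is then multiplied by an exact path matrix. Hence $\|\hat M_{cv}-M_{cv}\|\le\xi$. The splitting rule thus ensures that

$$\sigma_r(M_{\rho_r(v)v})\ge\tau^r/2\qquad(1\le r\le d). \tag{5}$$

The test $\sigma_{r+1}(\hat M)>\delta$ asks whether $\hat M^\top\hat M-\delta^2I$ has more than $r$ positive eigenvalues. Descartes' rule of signs decides this exactly from the characteristic polynomial, since all its roots are real. We perform this test, and compute $G_v$ before rounding, in exact rational arithmetic. Each takes $\mathrm{poly}(d)$ operations on $O(P)$-bit integers. Finally, we apply Lemma 1 to the cuts of each level.

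*Recovery at a cut.* Let $v$ be a cut of level $r$, with $c$, $\rho$ and $\delta$ as in the preprocessing. Note that $\xi\le\tau\delta$. Put $A=M_{cv}$, $R=M_{\rho c}$ and $C=RA$. Since $\sigma_{r+1}(A)\le2\delta$, we can write $A=A_0+E$ with $\operatorname{rank}A_0\le r$, $\|A_0\|\le K$ and $\|E\|\le2\delta$.

If $r\ge1$, then (5) gives $\sigma_r(RA_0)\ge\tau^r/2-2K\delta\ge\tau^r/4$. Thus $A_0$ has rank $r$, and the least singular value of $R$ on the image of $A_0$ is at least $\tau^r/(4K)$. Consequently, for every vector $y$,

$$\|Ay\|\le4K\tau^{-r}\bigl(\|Cy\|+2K\delta\|y\|\bigr)+2\delta\|y\|. \tag{6}$$

This also holds for $r=0$, where $A_0=0$.

Let $Z=(\hat C^\top\hat C+\delta^2I)^{-1}\hat C^\top$ and $J=I-Z\hat C$. The singular value decomposition of $\hat C$ shows that

$$\|Z\|\le\frac1{2\delta},\qquad\|J\|\le1,\qquad\|\hat CJ\|\le\frac\delta2.$$

Hence $\|CJ\|\le\delta$, and (6) gives $\|AJ\|\le11K^2\tau$. Also $\|G_v-AZ\|\le\xi/(2\delta)+\xi\le\tau$. So $\|G_v\|\le K/\delta$, and the entries of $G_v$ have $O(P)$ bits. From

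$$A-G_vC=AJ+AZ(\hat C-C)+(AZ-G_v)C$$

we get $\|A-G_vC\|\le12K^2\tau$. For any $u$ at or below $v$ in the same level-$r$ piece, multiplying by $M_{vu}$ yields

$$\|M_{cu}-G_v\hat M_{\rho u}\|\le12K^3\tau+K\xi/\delta\le13K^3\tau. \tag{7}$$

*One path.* After round $r$ there is no cut of level $r$ on $(a,u]$, so $a$ and $u$ share a piece of level $r+1$. Pieces of level $d+1$ are single nodes, so retrieval ends with $u=a$. It takes $O(d^3)$ operations. Within a round, we multiply exactly and round once at the end.

Suppose that the initial vector has entries in $[0,1]$. The exact intermediate vectors then have norm at most $K$. As long as the computed vector has norm at most $2K$, (7) shows that a round introduces error at most $26K^5\tau+\xi\le27K^5\tau$. The same bound holds when $c$ is the only cut, since then $c=\rho_{r+1}(u)$ and the stored $\hat M_{cu}$ has error at most $\xi$.

The accumulated error is a sum of these errors, each multiplied by a path matrix. It is therefore at most $27(d+1)K^6\tau\le\epsilon'$. By induction, this also maintains the bound $2K$.

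*One query.* Multiply the appropriate $\psi_v$ by the indicators of the $k$ events, and proceed as in Theorem 2. All exact messages have entries in $[0,1]$, and we clip the computed ones to this range. In (1), the maximum-norm error is then at most the sum of the children's errors, plus $2^{-P}$ for rounding. There are at most $N$ paths and $N$ such roundings. The total error is at most $N\epsilon'+N2^{-P}+\epsilon/4\le\epsilon$. ∎

### Proof of Theorem 4

We use the following case of Yao's theorem [16]. If every interval of $\{1,\dots,n\}$ is a disjoint union of at most $t$ members of a fixed family of $O(n)$ sets, then $t=\Omega(\alpha(n))$.

Call the two values 0 and 1, and make the following substitution. Set all indicators to 1. Give the first variable parameter 1 for value 0, and parameter 0 for value 1. In transition $i$, set the parameter for $0\to0$ to 1, the parameter for $1\to1$ to an indeterminate $z_i$, and the other two to 0.

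For $i<j$, consider the derivative with respect to the parameters for $0\to1$ in transition $i$ and $1\to0$ in transition $j$. It becomes $z_{i+1}\cdots z_{j-1}$.

Follow the computation of this monomial back from its output. There is no cancellation, so both factors of a product are monomials, and each nonzero summand of a sum is a multiple of that sum. Keep one nonzero summand at each addition. Up to a constant, the output is then a product of stored monomials. Since it is squarefree, their sets of variables are disjoint. Thus every interval in a range of length $n-O(1)$ is a disjoint union of at most $t$ of these $O(n)$ sets. ∎

### Proof of Theorem 5

We linearize the scheme and then use cell sampling (see [13]), together with the device for extracting a spread family used in [3].

*The networks.* We define queries $q_{ij}$ for $1\le i,j\le m$. Each is the joint probability of values of $k$ distinct variables, and hence a derivative with respect to $k$ indicators. All variables named $Y$, $A$ or $B$ are binary leaves whose probabilities of being true range freely over $(0,1)$. The other tables are fixed.

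For $k=2$, take a uniform root $X$ with $d$ values and children $Y_1,\dots,Y_m,A_1,\dots,A_m$. Let $q_{ij}=Pr(y_i,a_j)$.

For $k=3$, take a chain $X_0\to\cdots\to X_m$ of $d$-valued variables, with a uniform prior and a positive invertible transition matrix $T$. Let $Y_i$ have parents $X_{i-1},X_i$, let $A_j$ have parent $X_0$, and let $B_j$ have parent $X_m$. Write $\Theta_i$, $f_j$ and $g_j$ for their free parameters. Then

$$q_{ij}=Pr(a_j,y_i,b_j)=f_j^\top\Gamma_i\,g_j,\qquad\Gamma_i=\tfrac1d\,T^{i-1}(T\circ\Theta_i)\,T^{m-i},$$

where $\circ$ is the entrywise product. The map $\Theta_i\mapsto\Gamma_i$ is a linear bijection.

For general $k\ge3$, take $h=\lfloor k/3\rfloor$ disjoint copies of this network, with separate parameters, and $k-3h$ isolated fair bits. Let $q_{ij}$ be the probability that $a_j,y_i,b_j$ hold in every copy and that all the isolated bits are true.

In each case, the families of the leaves can be arranged in a path to form the required jointree.

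*Independence of gradients.* Call the free parameters of $Y_i$, in all copies, *block $i$*. Let $\nabla$ denote the gradient with respect to all blocks. Unobserved leaves sum out, so $\nabla q_{ij}$ is supported on block $i$.

We claim that, as the parameters of $A_j$ and $B_j$ vary, the vectors $\nabla q_{ij}$ span a space of dimension $t^*$. This is immediate for $k=2$. For $k\ge3$, a change $(\Delta^1,\dots,\Delta^h)$ in the copies of $\Gamma_i$ is annihilated by all these gradients exactly when

$$\sum_{c=1}^h\frac{(f^c)^\top\Delta^c g^c}{(f^c)^\top\Gamma_i^c\,g^c}=0\quad\text{for all }f^c,g^c.$$

The summands involve disjoint sets of variables, so each is constant. Thus $\Delta^c=\beta_c\Gamma_i^c$ with $\sum_c\beta_c=0$. The span therefore has dimension $hd^2-(h-1)=t^*$.

Distinct indices $j$ have separate parameters. For each $i$ and each set of $t^*$ indices $j$, some quantification therefore makes the gradients $\nabla q_{ij}$ independent, so some minor of their matrix is a nonzero polynomial. There are finitely many such choices. Hence every nonempty open set of quantifications contains a point at which

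$$\text{for every $i$, any $t^*$ of }\nabla q_{i1},\dots,\nabla q_{im}\text{ are independent.} \tag{8}$$

*Linearization.* Run the preprocessing and then all $m^2$ queries. Each comparison tests the sign of a rational function of the free parameters. This function either vanishes identically or has a constant nonzero sign on a smaller open set. There is thus a nonempty open set on which all comparisons have fixed outcomes.

On that set, the stored numbers are rational functions of the parameters, and $q_{ij}$ is a rational function of a fixed set $Q_{ij}$ of at most $t$ stored numbers. Fix a point of the set that satisfies (8). By the chain rule, $\nabla q_{ij}$ lies in the span of the gradients of the numbers in $Q_{ij}$. In particular $S\ge t^*>t$, so we may enlarge each $Q_{ij}$ to size exactly $t$.

*Sampling.* Let $z=m^{1/(t+1)}$, so that $z\ge16t^*$. For each $i$, choose an inclusion-maximal set $H_i$ that is contained in $Q_{ij}$ for at least $mz^{-|H_i|}$ indices $j$. The empty set qualifies, so $H_i$ exists, and $|H_i|\le t$.

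Let $\nu$ be the number of these indices, and let $s=t-|H_i|$. Then $\nu\ge z^{s+1}$. By maximality, any nonempty set $J$ disjoint from $H_i$ lies in $Q_{ij}$ for at most $\nu z^{-|J|}$ of these indices.

Sample each stored number independently with probability $\pi=16t/z$. Let $V_i$ count those of the $\nu$ indices for which all of $Q_{ij}\setminus H_i$ is sampled. Then

$$E[V_i]=\nu\pi^s\ge z\ge2t^*.$$

Grouping pairs of indices by the intersection of their sets outside $H_i$ gives

$$\mathrm{Var}(V_i)\le\nu^2\pi^{2s}\sum_{l=1}^s\binom sl(\pi z)^{-l}\le(e^{1/16}-1)\,E[V_i]^2\le\frac{E[V_i]^2}8.$$

By Chebyshev's inequality, $V_i\ge t^*$ with probability at least $1/2$.

Let $I=\{i:V_i\ge t^*\}$, and let $\Sigma$ be the sample. By (8) and the disjointness of the blocks, the gradients of the numbers in $\Sigma\cup\bigcup_{i\in I}H_i$ span at least $t^*|I|$ dimensions. Hence $t^*|I|\le|\Sigma|+t|I|$, and so $|I|\le|\Sigma|$. Taking expectations gives $m/2\le\pi S$, that is, $S\ge mz/(32t)$. ∎
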